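\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\begin{document}

\title{Using one collision count to prove the security of a short key cipher based on compression and randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko showed that a message with an arbitrary known distribution can be encrypted with a key of $2\log(1/\epsilon)+4$ bits so that the ciphertext gives an unbounded adversary an advantage of at most $\epsilon$ in guessing any function of the message. His proof invokes the entropic security theorem of Dodis and Smith. We give a self-contained proof in which the security analysis consists of one application of the Cauchy--Schwarz inequality and one collision count. When the last step of the cipher is XOR-universal hashing, it shows that $2\log(1/\epsilon)+2$ key bits suffice for both entropic security and indistinguishability. When the last step uses a Ramanujan graph, a variant of the argument gives Ryabko's key length.
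\end{abstract}

\textbf{keywords:} entropic security, indistinguishability, short keys, Shannon code, randomization, collision probability, universal hashing.

\section{Introduction}

Shannon \cite{sh} proved that perfect secrecy needs a key with at least as much entropy as the message. Russell and Wang \cite{rw} found that much less key is needed if the message has high min-entropy and one asks only that the ciphertext be of little help in guessing predicates of the message. Dodis and Smith \cite{ds} extended this notion, called entropic security, to all functions. For $n$-bit messages of min-entropy $t$ and leakage $\epsilon$, they obtained keys of $n-t+2\log(1/\epsilon)+2$ bits.

When the message distribution is known, the term $n-t$ can be reduced by encoding the message first. This idea is familiar from homophonic coding \cite{gu}, and Li, Tang and Zhang \cite{ltz} used a related one in honey encryption. Ryabko \cite{ry} compressed the message with a Shannon code, padded it with random bits, and applied a cipher of Dodis and Smith. The resulting key has $2\log(1/\epsilon)+4$ bits, whatever the length and entropy of the message. He later extended the method to unknown statistics \cite{ry2,ry3}.

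The difficulty of Ryabko's theorem lies in the result of \cite{ds} that it quotes. That result is proved in stages. The ciphertext is first shown to be nearly uniform for every source of high min-entropy. This is converted into security for predicates, and then into security for all functions. Desrosiers \cite{de} and Desrosiers and Dupuis \cite{dd} shortened the two conversions, using auxiliary mixtures of sources and Goldreich--Levin predicates, but kept all three stages.

The closest argument to ours, and the shortest earlier route that we know, is due to Li and El Gamal \cite{le}. They attach random signs to the values of the function in order to bound the adversary's advantage by a maximal correlation. They then use the characterization of maximal correlation as a spectral norm, and expander graphs to make that norm small with a key whose length does not grow with $n$. Our proof is also a second-moment argument, and it simulates the adversary in the same way as theirs.

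In this article we show that the computation normally used for the first stage can prove the whole theorem. That computation is the collision count behind the leftover hash lemma \cite{iz}, which Dodis and Smith apply to the ciphertext. We apply it to the \emph{pair} formed by the ciphertext and the value to be guessed. An adversary selects only one value for each ciphertext, so the Cauchy--Schwarz inequality costs nothing for the number of possible values. The main proof therefore needs no reduction to predicates, auxiliary sources, random signs or spectral theory. The code and the ciphers are those of \cite{ry,ds}; our contribution is this analysis.

\section{Definitions and preliminaries}

A message $M\in\{0,1\}^n$, $n\ge1$, is drawn from a distribution $p$ known to the sender, the receiver and the adversary. The key $K$ is uniform on $\{0,1\}^k$ and independent of $M$. The ciphertext $C$ is computed from $M$, $K$ and fresh random bits, and $M$ must be recoverable from $C$ and $K$. Logarithms are binary, and $\oplus$ is bitwise addition modulo $2$. The following two notions come from \cite{rw,ds}.

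\begin{definition}
A cipher is \emph{$\epsilon$-entropically secure for $p$} if for every adversary $A$ there is a random guess $\hat A(\,)$, independent of $M$, such that
\begin{equation}\label{sec}
|\Pr\{A(C)=f(M)\}-\Pr\{\hat A(\,)=f(M)\}|\le\epsilon
\end{equation}
for all $f:\{0,1\}^n\to\{0,1\}^*$.
\end{definition}

\begin{definition}
A cipher is \emph{$\epsilon$-indistinguishable for $p$} if
\[
SD(C,G)=\frac12\sum_c|\Pr\{C=c\}-\Pr\{G=c\}|\le\epsilon,
\]
where $G$ is uniform on the ciphertext space.
\end{definition}

(In \cite{ds,ry} the variable $G$ need not be uniform, so this version is at least as strong.) The result to be reproved is the following.

\begin{theorem}[Ryabko {\cite[Theorems 3 and 4]{ry}}]\label{old}
For every $n\ge1$, every distribution $p$ on $\{0,1\}^n$ and every $\epsilon>0$, the cipher built from $p$ by compression and randomization is $\epsilon$-entropically secure for $p$ with $k=2\log(1/\epsilon)+4$, and $\epsilon$-indistinguishable for $p$ with $k=2\log(1/\epsilon)+5$.
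\end{theorem}

Key lengths are rounded up to positive integers. In \cite{ry} these properties carry the label $(0,\epsilon)$, because nothing is assumed about the min-entropy of $p$. There, as here, the code is built for the distribution that the message obeys.

\section{The suggested proof}

The first two subsections recall Ryabko's encoding and verify what we need from it. The third contains the security proof. The fourth treats the other ciphers that \cite{ry} allows as the last step.

\subsection{The trimmed Shannon code}

List the messages as $a_1,\dots,a_{2^n}$ in order of nonincreasing probability. If $p(a_i)>0$, the Shannon codeword \cite{sh48} $\lambda(a_i)$ consists of the first $l_i=\lceil\log(1/p(a_i))\rceil$ digits after the binary point of $Q_i=\sum_{j<i}p(a_j)$. For $j>i$ with $p(a_j)>0$ we have $l_j\ge l_i$ and $Q_j-Q_i\ge p(a_i)\ge2^{-l_i}$, so the two codewords differ within their first $l_i$ digits. Thus $\lambda$ is prefix-free, and $p(a)2^{|\lambda(a)|}\le2$. Both properties survive if, as in \cite{ry}, the nodes with one child are contracted in the code tree.

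The trimmed code is
\[
\lambda^{tr}(a_i)=
\begin{cases}
0\,\lambda(a_i)&\text{if }p(a_i)>0,\ |\lambda(a_i)|\le n,\\
1\,bin_n(i-1)&\text{otherwise,}
\end{cases}
\]
where $bin_n$ is the $n$-digit binary notation. This code is prefix-free, its words have at most $n+1$ bits, and $|\lambda^{tr}(a)|\le|\lambda(a)|+1$ whenever $p(a)>0$. Hence, for every message $a$,
\begin{equation}\label{len}
p(a)\,2^{|\lambda^{tr}(a)|}\le4 .
\end{equation}

\subsection{Random padding}

Let $l=\max_a|\lambda^{tr}(a)|$. Append independent uniform bits to $\lambda^{tr}(M)$ until its length is $l$, and call the result $V$.

\begin{claim}\label{flat}
The message $M$ is a function of $V$, and
\begin{equation}\label{coll}
\sum_v\Pr\{V=v\}^2\le4\cdot2^{-l}.
\end{equation}
\end{claim}

{\it Proof.} A possible value $v$ of $V$ begins with exactly one codeword $\lambda^{tr}(a)$, which identifies the message. By (\ref{len}),
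\[
\Pr\{V=v\}=p(a)\,2^{|\lambda^{tr}(a)|-l}\le4\cdot2^{-l}.
\]
Multiplying by $\Pr\{V=v\}$ and summing over $v$ gives (\ref{coll}). \hfill\IEEEQED

\subsection{The cipher and its security}

Let $h_r:\{0,1\}^k\to\{0,1\}^l$ be maps indexed by a finite set $\mathcal R$, and let $R$ be uniform on $\mathcal R$. The family is \emph{XOR-universal} if $h_R(x)\oplus h_R(x')$ is uniform on $\{0,1\}^l$ whenever $x\ne x'$.

Such a family exists for all $k$ and $l$. Take $\mathcal R=GF(2^m)$ with $m=\max(k,l)$, written as $m$-bit words in some basis. Regard keys as distinct field elements, and let $h_r(x)$ be the first $l$ bits of the product $rx$. This works because $R\cdot(x-x')$ is uniform on the field when $x\neq x'$.

Fix any XOR-universal family. The sender draws $R$ independently of $(V,K)$ and applies the hashing cipher of \cite{ds} to $V$:
\begin{equation}\label{ciph}
C=\bigl(R,\;V\oplus h_R(K)\bigr).
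\end{equation}
The receiver computes $h_R(K)$, recovers $V$ and reads off $M$. The ciphertext space has $S=|\mathcal R|\,2^l$ elements.

\begin{theorem}\label{main}
Let $p$ be any distribution on $\{0,1\}^n$, let $\epsilon>0$, and let $k\ge2\log(1/\epsilon)+2$. Then the cipher (\ref{ciph}) built from $p$ is $\epsilon$-entropically secure and $\epsilon$-indistinguishable for $p$.
\end{theorem}

{\it Proof.} Let $\hat A(\,)=A(G)$, where $G$ is uniform on the ciphertext space and independent of everything else. This guess does not depend on $f$. We may assume that $A$ is deterministic, since (\ref{sec}) can afterwards be averaged over its coins. Fix $f$, and put $F=f(M)$ and
\[
\Delta=\Pr\{A(C)=F\}-\Pr\{A(G)=F\}.
\]
Let $(V',K',R',C',F')$ be an independent copy of $(V,K,R,C,F)$.

\emph{Step 1: Cauchy--Schwarz.} Put
\[
D(c,y)=\Pr\{C=c,\,F=y\}-\Pr\{F=y\}/S .
\]
Then $\Delta=\sum_cD(c,A(c))$. This sum has $S$ terms, however many values $f$ takes. Therefore
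\begin{align}
\Delta^2&\le S\sum_cD(c,A(c))^2\le S\sum_{c,y}D(c,y)^2\label{cs}\\
&=S\Pr\{C=C',\,F=F'\}-\Pr\{F=F'\}.\label{exp}
\end{align}
For the equality, expand the square and use $\sum_c\Pr\{C=c,\,F=y\}=\Pr\{F=y\}$.

\emph{Step 2: the collision count.} The event $C=C'$ means that
\[
R=R'\quad\text{and}\quad h_R(K)\oplus h_R(K')=V\oplus V'.
\]
Condition on $(K,V)$ and $(K',V')$. This fixes $F$ and $F'$ and leaves $R,R'$ independent and uniform.

If $K\ne K'$, the event has conditional probability $1/S$, by XOR-universality. If $K=K'$ and $V\ne V'$, it is impossible. If $K=K'$ and $V=V'$, it has conditional probability $1/|\mathcal R|$, and by (\ref{coll}) this last case occurs with probability at most $2^{-k}\cdot4\cdot2^{-l}$. Hence
\begin{equation}\label{count}
\Pr\{C=C',\,F=F'\}\le\frac{\Pr\{F=F'\}}{S}+\frac{4\cdot2^{-k}}{S}.
\end{equation}
Substituting this into (\ref{exp}) gives $\Delta^2\le4\cdot2^{-k}\le\epsilon^2$, which is (\ref{sec}).

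Indistinguishability is a special case. If $f$ is the constant $1$ and $A$ is the indicator of the set $\{c:\Pr\{C=c\}>1/S\}$, then $\Delta=SD(C,G)$. \hfill\IEEEQED

{\it Comment 1.} The proof uses the encoding only through Claim~\ref{flat}. If (\ref{ciph}) is applied directly to an $l$-bit message $V$ with $\max_v\Pr\{V=v\}\le2^{-t}$, the same two steps give $\Delta^2\le2^{l-t-k}$. Thus they also reprove the theorem of Dodis and Smith quoted in \cite{ry}, for any $k\ge l-t+2\log(1/\epsilon)$.

\subsection{Other choices of the last step}

Theorem~\ref{main} already supplies a cipher with all the properties asserted in Theorem~\ref{old}. Since \cite{ry} leaves open the choice among the three constructions of \cite{ds}, we also treat the other two, which use expander graphs and small-bias sets.

Both have the form $C=\sigma_K(V)$, where each $\sigma_x$ is a permutation of $\{0,1\}^l$, so that $S=2^l$. Let $T$ be the matrix with entries $T(c,v)=\Pr\{\sigma_K(v)=c\}$, and let $J$ be the matrix of the same size with all entries $2^{-l}$. Write $\delta$ for the Euclidean operator norm of $T-J$. The next bound can also be deduced from Claim~\ref{flat} and \cite{le}. Here it follows directly from (\ref{cs}).

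\begin{theorem}\label{graph}
If $\delta\le\epsilon/2$, then the cipher $C=\sigma_K(V)$ built from $p$ is $\epsilon$-entropically secure and $\epsilon$-indistinguishable for $p$.
\end{theorem}

{\it Proof.} Keep the notation of the previous proof; Step 1 holds for any cipher. Put $q_y(v)=\Pr\{V=v,\,F=y\}$, so that $D(\cdot,y)=(T-J)q_y$. The vectors $q_y$ have disjoint supports and add up to the distribution of $V$. By (\ref{cs}) and (\ref{coll}),
\[
\Delta^2\le2^l\delta^2\sum_y\|q_y\|^2=2^l\delta^2\sum_v\Pr\{V=v\}^2\le4\delta^2 .
\]
Indistinguishability is again the case of constant $f$. \hfill\IEEEQED

In the expander construction, the key selects a neighbor of $V$ in a given connected non-bipartite Ramanujan graph of degree $2^k$. By the definition of such a graph, $\delta\le2\sqrt{2^k-1}/2^k\le2^{1-k/2}$. So $k\ge2\log(1/\epsilon)+4$ suffices, as in Theorem~\ref{old}.

In the small-bias construction, $\sigma_x(v)=v\oplus b_x$ for fixed words $b_x$. The characters $v\mapsto(-1)^{u\cdot v}$ form an orthogonal eigenbasis of $T$, so $\delta$ equals the bias $\max_{u\ne0}|E(-1)^{u\cdot b_K}|$. Hence any set of bias at most $\epsilon/2$ suffices. With this construction no analysis can make the key length independent of $l$. Indeed, if $2^k\le l$, the words $b_x$ lie in an affine hyperplane and the ciphertext reveals a parity of $V$.

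{\it Comment 2.} The hashing cipher can be varied as well. Suppose that $k\le l$ and that, for $x\ne x'$, each value of $h_R(x)\oplus h_R(x')$ has probability at most $1/(2^l-1)$ rather than $2^{-l}$. Then the bound on $\Delta^2$ grows by at most $1/(2^l-1)\le2\cdot2^{-k}$, so $k\ge2\log(1/\epsilon)+4$ still suffices. The same bound holds for $C=(R,h_R(V)\oplus K)$, where the $h_r$ are permutations of $\{0,1\}^l$ with this property and $K$ is extended by zeros: exchange the roles of $K$ and $V$ in Step 2.

\section{Conclusion}

The security of the hashing version of Ryabko's cipher comes down to the cancellation of $\Pr\{F=F'\}$ between (\ref{exp}) and (\ref{count}). What remains is the chance that two independent runs use the same key and the same padded word. Compression and padding bound this chance by $4\cdot2^{-k-l}$ for every known distribution, and the leakage is then at most $2^{1-k/2}$. One estimate gives both entropic security and indistinguishability, with keys shorter than those of \cite{ry} by two and three bits respectively.

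Nothing in the argument is special to the Shannon code. For any prefix-free code $\mu$ with $p(a)2^{|\mu(a)|}\le2^d$ for all $a$, the same proof works with $k\ge2\log(1/\epsilon)+d$. In particular, if one code meets this condition for a whole family of distributions, as in \cite{ry3}, then one cipher is secure for all of them.

\end{document}
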